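\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\z}{{\bf z}}
\newcommand{\Cov}{\mathcal{N}_1^{{\bf w},\tau}}
\newcommand{\Dw}{D^{({\bf w})}_{\mathcal{F}}(S,T)}

\begin{document}

\title{Generalization Bounds for Representative Domain Adaptation without Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the main theorem of Zhang, Zhang, Fan and Ye, the Hoeffding-type generalization bound for learning from several source domains and one target domain. The proof multiplies out a product that has one affine factor for each observation. It uses no ghost sample, no symmetrization, no convexity argument and no concentration inequality. It yields the bound with a smaller prefactor, without the original restriction on the sample sizes, and with covers of the training sample alone. We also compare it with the existing proofs, and show that for binary losses and identically distributed data the same expansion attains Hoeffding's exponent to leading order.
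\end{abstract}

\section{Introduction}

A generalization bound controls the gap between empirical and expected risks uniformly over a function class. Since the work of Vapnik and Chervonenkis \cite{VC71} and Pollard \cite{Pollard84}, such bounds have usually been assembled from three parts. A symmetrization inequality replaces the expected risk by the risk on an independent ghost sample. A cover reduces the class to finitely many functions. A deviation inequality then handles each of these functions.

Zhang, Zhang, Fan and Ye \cite{ZZFY14} carried out this program for {\it representative domain adaptation}, in which the learner minimizes a weighted combination of the empirical risks of $K$ sources and one target. Their main result \cite[Theorem 5.1]{ZZFY14} bounds the gap by an integral probability metric plus a term that involves the uniform entropy number. This paper shows that, of the three parts, only the cover is needed.

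\subsection{Overview of Main Results}

To a function $f$ and the $i$-th observation we attach two positive numbers $A_i(f)$ and $B_i(f)$. Both are affine in the observed value of $f$, and their sum is constant. The product
$$\prod_i\big(A_i(f)+\E B_i(f)\big)$$
is exponentially large when the empirical risk of $f$ is well above its mean. When the product is multiplied out, each term uses an observation either through its value or through its distribution, but never through both. The expectations in a term can therefore be taken over observations that the term does not otherwise use, and no second sample is required. Once these expectations have been moved outside, the terms add up to the constant $\prod_i(A_i+B_i)$ for each element of a cover. Markov's inequality finishes the proof.

This gives \cite[Theorem 5.1]{ZZFY14} in a stronger form (Theorems \ref{thm:source} and \ref{thm:main}). The proof consists of the triangle inequality \eqref{eq:bias}, the comparison of covers \eqref{eq:covers}, and Sections \ref{pf:lemma} and \ref{pf:main}.

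\subsection{Organization of the Paper}

Sections \ref{sec:setup}--\ref{sec:UEN} fix the setting and the two quantities that enter the bound. Section \ref{sec:bounds} states the bounds, and Section \ref{sec:rate} discusses their rate. Section \ref{sec:prior} compares the argument with earlier ones, and Section \ref{sec:concl} concludes. Appendix \ref{app:product} states the product inequality, and Appendix \ref{app:proofs} contains the proofs.

\section{Problem Setup}\label{sec:setup}

We follow the setting of \cite{ZZFY14}. The learner has $N_k$ observations from the source domain $S_k$ $(1\leq k\leq K)$ and $N_T$ observations from the target domain $T$, all mutually independent. We list them as ${\bf Z}=(\z_1,\dots,\z_N)$, where $N=N_T+\sum_kN_k$. Expectations over the domains are written $\E^{(S_k)}$ and $\E^{(T)}$.

Fix $\tau\in[0,1)$ and ${\bf w}\in[0,1]^K$ with $\sum_kw_k=1$. Give $\z_i$ the weight $c_i=\tau/N_T$ if it comes from $T$, and $c_i=(1-\tau)w_k/N_k$ if it comes from $S_k$. Then
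\begin{equation}\label{eq:V}
\sum_{i=1}^Nc_i=1,\qquad
V:=\sum_{i=1}^Nc_i^2=\frac{\tau^2}{N_T}+\sum_{k=1}^K\frac{(1-\tau)^2w_k^2}{N_k}.
\end{equation}
Let $\F$ be a class of measurable loss functions with values in $[a,b]$, where $a<b$. The combined empirical risk of $f\in\F$ and its deviation from its own mean are
$$\E^\tau_{\bf w}f:=\sum_{i=1}^Nc_if(\z_i),\qquad
\Delta(f):=\sum_{i=1}^Nc_i\big(f(\z_i)-\E f(\z_i)\big).$$
The quantity to be bounded is $\sup_{f\in\F}|\E^\tau_{\bf w}f-\E^{(T)}f|$. As is implicit in \cite{ZZFY14}, suprema over $\F$ are assumed to be measurable; this holds, for example, when $\F$ is countable.

\section{Integral Probability Metric}

\begin{definition}
The integral probability metric between $S_k$ and $T$, and its weighted average over the sources, are
$$D_\F(S_k,T):=\sup_{f\in\F}\big|\E^{(S_k)}f-\E^{(T)}f\big|,\qquad
\Dw:=\sum_{k=1}^Kw_kD_\F(S_k,T).$$
\end{definition}

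Since $\E^\tau_{\bf w}f-\E^{(T)}f=\Delta(f)+(1-\tau)\sum_kw_k(\E^{(S_k)}f-\E^{(T)}f)$, every $f\in\F$ satisfies
\begin{equation}\label{eq:bias}
\big|\E^\tau_{\bf w}f-\E^{(T)}f\big|\leq(1-\tau)\Dw+|\Delta(f)|.
\end{equation}
This step is taken from \cite{ZZFY14}. It is the only place where the difference between the domains matters.

\section{Uniform Entropy Number}\label{sec:UEN}

For a realization ${\bf Z}$ of the sample, put $\|f\|_{\bf Z}:=\sum_ic_i|f(\z_i)|$. An $r$-cover of $\F$ in a seminorm is a set $\Lambda$ of functions such that each $f\in\F$ lies within distance $r$ of some $h\in\Lambda$. It makes no difference below whether one requires $\Lambda\subseteq\F$. In either case the elements of $\Lambda$ may be taken to have values in $[a,b]$, because truncation does not increase their distance to members of $\F$.

\begin{definition}
Let $\Cov(\F,r,N)$ be the supremum, over realizations ${\bf Z}$, of the least size of an $r$-cover of $\F$ in $\|\cdot\|_{\bf Z}$. Let $\Cov(\F,r,2N)$ be the supremum, over pairs of realizations ${\bf Z},{\bf Z}'$, of the least size of an $r$-cover in $\frac12(\|\cdot\|_{\bf Z}+\|\cdot\|_{{\bf Z}'})$.
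\end{definition}

The uniform entropy number of \cite{ZZFY14} is $\ln\Cov(\F,r,2N)$, and we need it only to state their theorem. An $r$-cover in the second seminorm is a $2r$-cover in the first, so
\begin{equation}\label{eq:covers}
\Cov(\F,2r,N)\leq\Cov(\F,r,2N).
\end{equation}

\section{Generalization Bounds for Representative Domain Adaptation}\label{sec:bounds}

\subsection{Hoeffding-type Generalization Bound}

\begin{theorem}[Zhang, Zhang, Fan and Ye]\label{thm:source}
Let $\xi':=\xi-(1-\tau)\Dw$ be positive, and put
$$\epsilon:=8\,\Cov(\F,\xi'/8,2N)\exp\left\{-\frac{(\xi')^2}{32(b-a)^2V}\right\}.$$
Then, with probability at least $1-\epsilon$,
\begin{align}\label{eq:source}
\sup_{f\in\F}\big|\E^\tau_{\bf w}f-\E^{(T)}f\big|\leq{}&(1-\tau)\Dw\nonumber\\
&+\Big(32(b-a)^2V\big[\ln\Cov(\F,\xi'/8,2N)-\ln(\epsilon/8)\big]\Big)^{1/2}.
\end{align}
\end{theorem}

By the choice of $\epsilon$, the right-hand side of \eqref{eq:source} equals $\xi$. The theorem thus says that the supremum exceeds $\xi$ with probability at most $\epsilon$. The original statement also assumes $(b-a)^2V/(\xi')^2\leq1/8$. That condition comes from its symmetrization step and is not needed here.

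\subsection{A Bound Based on the Training Sample Alone}

We prove the following stronger statement.

\begin{theorem}\label{thm:main}
Let $r>0$ and suppose that $\xi':=\xi-(1-\tau)\Dw>2r$. Then, for all sample sizes,
\begin{equation}\label{eq:main}
\Pr\left\{\sup_{f\in\F}\big|\E^\tau_{\bf w}f-\E^{(T)}f\big|>\xi\right\}
\leq2\,\Cov(\F,r,N)\exp\left\{-\frac{(\xi'-2r)^2}{8(b-a)^2V}\right\}.
\end{equation}
\end{theorem}

For $r=\xi'/4$ the exponent in \eqref{eq:main} is $-(\xi')^2/(32(b-a)^2V)$, and by \eqref{eq:covers} the right-hand side is at most $\epsilon/4$. Hence Theorem \ref{thm:main} implies Theorem \ref{thm:source}.

\begin{remark}
The paper \cite{ZZFY14} also states Bennett-type bounds and bounds based on the Rademacher complexity. These are separate results, which we neither use nor reprove.
\end{remark}

\section{Rate of Convergence}\label{sec:rate}

Solving \eqref{eq:main} for $\xi$ shows that, for any $r>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
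$$\sup_{f\in\F}\big|\E^\tau_{\bf w}f-\E^{(T)}f\big|\leq(1-\tau)\Dw+2r+(b-a)\sqrt{8V\ln\frac{2\,\Cov(\F,r,N)}{\delta}}.$$
As observed in \cite{ZZFY14}, $V$ takes its least value $1/N$ when $w_k=N_k/\sum_jN_j$ and $\tau=N_T/N$, that is, when every $c_i$ equals $1/N$.

In the classical special case, the product expansion gives a much sharper exponent. The next result is not needed for Section \ref{sec:bounds}. We include it to show that the expansion can do more than reproduce symmetrization.

\begin{theorem}\label{thm:binary}
Suppose that all domains have the same distribution, that every $c_i$ equals $1/N$, and that the functions in $\F$ take values in $\{0,1\}$. Let $m(N)$ be the largest number of distinct vectors $(f(\z_1),\dots,f(\z_N))$, $f\in\F$, on any $N$ points. Then, for $0<\xi<1/2$,
$$\Pr\Big\{\sup_{f\in\F}|\Delta(f)|>\xi\Big\}\leq2\,m(N)\exp\big\{-2N\xi^2(1-4\xi^2)\big\}.$$
\end{theorem}

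For small $\xi$ the exponent is close to $2N\xi^2$, which is Hoeffding's exponent for a single function \cite{Hoeffding63}. The usual symmetrization by random signs gives $N\xi^2/2$. Vapnik \cite{Vapnik98} obtains $N(\xi-1/N)^2$ with the factor $m(2N)$, and Devroye \cite{Devroye82} obtains $2N\xi^2$ with the factor $m(N^2)$.

\section{Prior Works}\label{sec:prior}

Bounds for weighted combinations of source and target risks were developed by Ben-David et al.\ \cite{BenDavid10}. Versions based on the integral probability metric and the uniform entropy number are due to Zhang, Zhang and Ye \cite{ZZY12}, and were unified in \cite{ZZFY14}. The proof in \cite{ZZFY14} follows the scheme of \cite{VC71,Pollard84}. It derives a Hoeffding-type inequality by a martingale method, proves a symmetrization inequality from a ghost sample and Chebyshev's inequality, inserts random signs, and covers the double sample.

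A second route goes through McDiarmid's inequality and a weighted Rademacher complexity; see Awasthi, Cortes and Mohri \cite{ACM23} for adaptation bounds in terms of that complexity. This route also needs symmetrization, and it needs a maximal inequality to pass to covering numbers.

The shortest earlier route that we know symmetrizes an exponential moment \cite[Section 2.3]{Vaart96}. Catoni \cite{Catoni04} uses an argument of this kind for classification with non-identically distributed data, and Portier \cite{Portier26} uses one for relative deviations. Adapted to Theorem \ref{thm:source}, it has six ingredients: a ghost sample, Jensen's inequality, invariance under swapping observations with their ghosts, the sub-Gaussian estimate for random signs, a cover, and Markov's inequality. Our proof keeps the last two. In place of the first four it multiplies out a product and uses $\mathrm{e}^{v-v^2/2}\leq1+v\leq\mathrm{e}^v$ for $v\geq0$. The earlier route gives a better constant than the $8$ in \eqref{eq:main}, and Remark \ref{rem:exp} recovers that constant from the same expansion.

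Several elements of our argument are familiar from other contexts. Products of affine factors are the capital processes of testing by betting \cite{WSR24}. An expansion over subsets underlies the proof of the Chernoff bound by Impagliazzo and Kabanets \cite{IK10}. Fixing part of a sample and treating the rest as fresh data is the basic step in sample compression \cite{LW86} and in the method of Clarkson and Shor \cite{CS89}. After normalization, the sum on the right of \eqref{eq:product} is a Shtarkov sum \cite{Shtarkov87}, and bounding such sums by covers is standard in prediction with logarithmic loss \cite[Chapter 9]{CBL06}. What we have not seen elsewhere is Lemma \ref{lem:product}, which links the product to that sum, and its use in place of symmetrization.

\section{Conclusion}\label{sec:concl}

The Hoeffding-type bound for representative domain adaptation follows from a product expansion, a cover of the training sample and Markov's inequality. The expansion requires only independence, so several domains and unequal weights call for no additional work. The domains enter through the bias term in \eqref{eq:bias}, and the weights enter through the covering seminorm and the sum of squares $V$.

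\appendix

\section{A Product Inequality}\label{app:product}

\begin{lemma}\label{lem:product}
For $f\in\F$ and $1\leq i\leq N$, let $A_i(f)$ and $B_i(f)$ be bounded nonnegative random variables that depend only on $\z_i$. For $I\subseteq\{1,\dots,N\}$ put
$$W_I(f):=\prod_{i\in I}A_i(f)\prod_{i\notin I}B_i(f).$$
Then, with the sum taken over all subsets $I$,
\begin{equation}\label{eq:product}
\E\sup_{f\in\F}\prod_{i=1}^N\big(A_i(f)+\E B_i(f)\big)\leq\E\sum_I\sup_{f\in\F}W_I(f).
\end{equation}
\end{lemma}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:product}}\label{pf:lemma}

Let $\E_{I^c}$ denote integration over $(\z_i)_{i\notin I}$, with the other observations held fixed. Multiplying out and using independence, we get for every $f\in\F$
$$\prod_{i=1}^N\big(A_i(f)+\E B_i(f)\big)=\sum_I\E_{I^c}W_I(f)\leq\sum_I\E_{I^c}\sup_{g\in\F}W_I(g).$$
The last expression does not depend on $f$. Take the supremum over $f$, and then the expectation.\hfill$\blacksquare$

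\subsection{Proof of Theorems \ref{thm:source} and \ref{thm:main}}\label{pf:main}

By rescaling we may assume that $[a,b]=[0,1]$. We may also assume that $M:=\Cov(\F,r,N)$ is finite. Let $\lambda>0$, and apply Lemma \ref{lem:product} to
$$A_i(f)=\tfrac12+\lambda c_if(\z_i),\qquad B_i(f)=\tfrac12+\lambda c_i\big(1-f(\z_i)\big).$$

{\it The left side of \eqref{eq:product}.} The $i$-th factor is $1+v_i$, where $v_i=\lambda c_i\big(1+f(\z_i)-\E f(\z_i)\big)$ lies in $[0,2\lambda c_i]$. Since $1+v\geq\mathrm{e}^{v-v^2/2}$ for $v\geq0$, \eqref{eq:V} gives
\begin{equation}\label{eq:left}
\prod_{i=1}^N\big(A_i(f)+\E B_i(f)\big)\geq\exp\big\{\lambda+\lambda\Delta(f)-2\lambda^2V\big\}.
\end{equation}

{\it The right side of \eqref{eq:product}.} Fix ${\bf Z}$ and an $r$-cover $\Lambda$ of $\F$ in $\|\cdot\|_{\bf Z}$ that consists of at most $M$ functions with values in $[0,1]$. Given $f\in\F$, choose $h\in\Lambda$ with $\|f-h\|_{\bf Z}\leq r$, and define $W_I(h)$ by the same formulas. Each factor of $W_I(h)$ is at least $1/2$, so
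$$W_I(f)\leq W_I(h)\prod_{i=1}^N\big(1+2\lambda c_i|f(\z_i)-h(\z_i)|\big)\leq\mathrm{e}^{2\lambda r}W_I(h).$$
Moreover, $\sum_IW_I(h)=\prod_i\big(A_i(h)+B_i(h)\big)=\prod_i(1+\lambda c_i)\leq\mathrm{e}^{\lambda}$. Hence, for every ${\bf Z}$,
\begin{equation}\label{eq:right}
\sum_I\sup_{f\in\F}W_I(f)\leq\mathrm{e}^{2\lambda r}\sum_{h\in\Lambda}\sum_IW_I(h)\leq M\mathrm{e}^{2\lambda r+\lambda}.
\end{equation}

{\it Conclusion.} By \eqref{eq:product}, \eqref{eq:left} and \eqref{eq:right}, we have $\E\exp\{\lambda\sup_f\Delta(f)\}\leq M\exp\{2\lambda r+2\lambda^2V\}$. Markov's inequality with $\lambda=(\xi'-2r)/(4V)$ yields
$$\Pr\Big\{\sup_{f\in\F}\Delta(f)>\xi'\Big\}\leq M\exp\left\{-\frac{(\xi'-2r)^2}{8V}\right\}.$$
The class $\{1-f:f\in\F\}$ has the same covering numbers, so the same bound holds for $-\Delta$. Together with \eqref{eq:bias}, this proves Theorem \ref{thm:main}. Taking $r=\xi'/4$ and using \eqref{eq:covers} gives Theorem \ref{thm:source}.\hfill$\blacksquare$

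\begin{remark}\label{rem:exp}
One may instead take $A_i(f)=\frac12\mathrm{e}^{\lambda c_i(2f(\z_i)-1)}$ and $B_i(f)=\frac12\mathrm{e}^{-\lambda c_i(2f(\z_i)-1)}$. By Jensen's inequality the product on the left of \eqref{eq:product} is then at least $\mathrm{e}^{\lambda\Delta(f)}$, and the sum on the right is an average over random signs. So the lemma contains the exponential symmetrization inequality. We still have $W_I(f)\leq\mathrm{e}^{2\lambda r}W_I(h)$, and $\cosh x\leq\mathrm{e}^{x^2/2}$ gives $\sum_IW_I(h)\leq\mathrm{e}^{\lambda^2V/2}$. With $\lambda=(\xi'-2r)/V$, the constant $8$ in \eqref{eq:main} improves to $2$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:binary}}

This proof, unlike the previous one, uses Hoeffding's lemma \cite{Hoeffding63}, in the form $1-p+p\mathrm{e}^L\leq\mathrm{e}^{pL+L^2/8}$ for $p\in[0,1]$ and $L\in\mathbb{R}$.

Let $\kappa=\tanh(4\xi)$, and apply Lemma \ref{lem:product} to $A_i(f)=\kappa f(\z_i)$ and $B_i(f)=1-\kappa f(\z_i)$. Here $\sum_IW_I(f)=1$, and $W_I(f)$ depends only on the values of $f$ on the sample. The right side of \eqref{eq:product} is therefore at most $m(N)$.

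Suppose that $f$ has mean $p$ and empirical mean $q>p+\xi$. Define $L>0$ by $\mathrm{e}^L=1+\kappa/(1-\kappa p)$, so that $(1-\kappa p)^{-1}=1-p+p\mathrm{e}^L$. The $i$-th factor on the left of \eqref{eq:product} is $(1-\kappa p)\mathrm{e}^{Lf(\z_i)}$. The product is thus
$$\left(\frac{\mathrm{e}^{qL}}{1-p+p\mathrm{e}^L}\right)^N
\geq\exp\left\{N\Big(\xi L-\frac{L^2}{8}\Big)\right\}
=\exp\left\{N\Big(2\xi^2-\frac{(L-4\xi)^2}{8}\Big)\right\}.$$
Since
$$\frac{\mathrm{e}^{4\xi}}{\cosh4\xi}=1+\kappa\leq\mathrm{e}^L\leq\frac1{1-\kappa}=\mathrm{e}^{4\xi}\cosh4\xi,$$
we have $|L-4\xi|\leq\ln\cosh4\xi\leq8\xi^2$. Hence the product is at least $\exp\{N(2\xi^2-8\xi^4)\}$, and Markov's inequality gives
$$\Pr\Big\{\sup_{f\in\F}\Delta(f)>\xi\Big\}\leq m(N)\exp\big\{-2N\xi^2(1-4\xi^2)\big\}.$$
The same argument for the class $\{1-f:f\in\F\}$ bounds the other tail.\hfill$\blacksquare$

\end{document}
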